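\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Pc}{\mathcal P_c}
\newcommand{\Kc}{\mathcal K_c}
\newcommand{\lin}{\mathrm{lin}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prob}{Problem}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{Minimax fixed-lag smoothing under a pathwise relative entropy tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study fixed-lag smoothing when each transition of the actual model lies within Kullback-Leibler divergence $c$ of the nominal one, whatever the past has been. The nominal model is linear, Gaussian, time-invariant and detectable, with independent full-rank process and measurement noises. We prove that the long-run minimax mean square error over all smoothers, linear or not, exceeds the nominal error by an amount of order $\sqrt c\,\sigma+c\gamma^2$. Here $\sigma$ is the $L^2$ norm of the error spectrum of the standard smoother and $\gamma$ is the optimal $H^\infty$ smoothing level. The constants are large but absolute: they do not depend on the model, its dimension, the lag or $c$. A linear time-invariant smoother attains this order even if nature may distribute its total budget freely. We also find the exact leading term as $c\to0$. Finally, two examples show that nonlinear smoothers can strictly outperform linear time-invariant ones, and that for periodic models they can outperform all affine smoothers by a factor proportional to the state dimension.
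\end{abstract}
\end{frontmatter}

\section{Introduction}

A fixed-lag smoother estimates a past state from the data available now, and its accuracy depends on a model that is seldom exact. Yi and Zorzi \cite{YZ}, following Levy and Nikoukhah \cite{LN13}, describe the mismatch by a Kullback-Leibler (KL) tolerance for each time step. Their reason is that a single tolerance for the whole horizon lets nature spend its budget in a few instants, which a real modeling error does not do.

The constraint in \cite{YZ,LN13} is, however, an average over the unobserved state, and the game is played one step at a time. In the resulting least favorable model the noise has a mean proportional to the current estimation error. The divergence of a single transition is then an unbounded random variable. Nature still concentrates its budget, namely at the instants when the smoother is already wrong. To exclude this, the tolerance must hold \emph{pathwise}, that is, for every past. The requirement is standard in robust dynamic programming \cite{Iy} and in decision theory \cite{CE}. It leads to two questions. How much does the smoother gain when the uncertainty is truly spread over time? How much is lost by using a linear smoother?

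The available solutions of KL-robust estimation problems concern averaged constraints. There the least favorable model is Gaussian and the estimator is of risk sensitive type \cite{YUP,LN04,HS}; in the noncausal case it is the Wiener filter \cite{Zo}. A pathwise constraint excludes these Gaussian models. For drifts bounded pathwise, Ji, Kong and Sun \cite{JKS} reduce estimation at a fixed time to filtering under a least favorable measure, but they do not determine that measure or the minimax error. The closest general result that we know is due to Juditsky and Nemirovski \cite{JN}. For a parameter in an intersection of ellipsoids, they show that linear estimates are minimax up to a factor logarithmic in the number of ellipsoids. Here that number would be the horizon. Moreover, their bound does not address causality, and it concerns the total error, which for a small tolerance is dominated by the nominal error.

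In this paper we answer both questions, up to absolute constants, for time-invariant models satisfying the assumptions of Section \ref{s2}. We prove that
\begin{equation}\label{law}
\text{minimax error}-\text{nominal error}\;\asymp\;\sqrt c\,\sigma+c\,\gamma^2 .
\end{equation}
The quantity $\sigma$ is read from the standard smoother and $\gamma$ from the $H^\infty$ smoother. The law holds for the pathwise constraint, for a single constraint on the whole horizon, and for every ambiguity set in between. It holds for arbitrary smoothers and for linear time-invariant ones. The main work is to construct non-Gaussian models which obey the tolerance at every instant and which no nonlinear smoother can exploit. Our constants are far from optimal, and we do not determine the exact minimax smoother. We do obtain sharp constants in two regimes, and we show that (\ref{law}) cannot be extended to periodic models without separating linear from nonlinear smoothers.

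Section \ref{s2} states the game. Section \ref{s3} constructs the linear smoother. Section \ref{s4} constructs the unfavorable models and proves (\ref{law}). Section \ref{s5} treats small tolerances and long lags. Sections \ref{s6} and \ref{s7} contain a tracking example and a parameter estimation example, and Section \ref{s8} concludes.

\section{Problem Formulation}\label{s2}

The nominal model is
\begin{equation}\label{ss}
x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t,
\end{equation}
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and normalized white Gaussian noise $v_t\in\mathbb R^{n+m}$ independent of $x_0\sim\mathcal N(\hat x_0,V_0)$. As in \cite{YZ}, $BD^\top=0$, $\operatorname{rank}B=n$ and $\operatorname{rank}D=m$. We also assume that $(A,C)$ is detectable. Fix a lag $L\ge1$ and a real matrix $H\ne0$; in \cite{YZ}, $H=I$. A \emph{smoother} $g$ is a sequence of Borel functions $g_t$ of $Y_t=(y_0,\dots,y_t)$, where $g_t$ estimates $Hx_{t-L+1}$.

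An \emph{actual model} $\tilde f$ on the horizon $N$ is a law of $(x_0,v_0,\dots,v_{N-1})$ under which $x_0$ keeps its nominal law. Since $[B^\top\;D^\top]$ is invertible, choosing $\tilde f$ amounts to choosing the transition kernels of $(x_{t+1},y_t)$. Our kernels are normalized, and they may depend on the whole past, as those of the least favorable model in \cite[Section 5]{YZ} do. Let $d_t$ be the KL divergence from $\mathcal N(0,I)$ of the law of $v_t$ given $(x_0,v_0,\dots,v_{t-1})$. For $c>0$ define
\begin{align*}
\Pc&=\{\tilde f:\ d_t\le c\text{ a.s. for all }t\},\\
\mathcal B_c&=\{\tilde f:\ \Es[d_t\,|\,Y_{t-1}]\le c\text{ a.s. for all }t\},\\
\Kc&=\{\tilde f:\ \textstyle\sum_t\Es\, d_t\le Nc\}.
\end{align*}
Expectations refer to the actual model. We have $\Pc\subset\mathcal B_c\subset\Kc$. The set $\mathcal B_c$ carries the constraint of \cite{YZ}, and $\Kc$ is the KL ball of radius $Nc$. For an ambiguity set $\mathcal A$ let
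\begin{align*}
J_N(\tilde f,g)&=\frac1N\sum_{t=L-1}^{N-1}\Es\|Hx_{t-L+1}-g_t(Y_t)\|^2,\\
J(\mathcal A)&=\liminf_{N\to\infty}\,\inf_g\,\sup_{\tilde f\in\mathcal A}J_N(\tilde f,g).
\end{align*}

We identify a sequence $(u_t)_{t\in\mathbb Z}$ with the function $\sum u_t\zeta^t$ on the unit circle, and $\int$ denotes the mean over the circle. The projections $P_+$ and $P_-$ keep the indices $t\ge0$ and $t<0$. For a matrix function $\Phi$ with Fourier coefficients $\Phi_k$, we put $\|\Phi\|_2^2=\int\tr\Phi\Phi^*$ and let $\|\Phi\|_\infty$ be the essential supremum of the operator norm. We write $[\Phi]_N$ for the block matrix $(\Phi_{t-s})_{0\le t,s<N}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Let $\hat x_{t+1}=A\hat x_t+G(y_t-C\hat x_t)$ be the steady-state Kalman predictor \cite{AM}. Then $F=A-GC$ is stable. Let $\Sigma_\nu$ be the innovation covariance and $\nu_t=\Sigma_\nu^{-1/2}(y_t-C\hat x_t)$. The vectors $Y_t$ and $(\nu_0,\dots,\nu_t)$ determine each other. Up to exponentially decaying terms linear in $x_0-\hat x_0$, we have $\nu=\Theta v$ and $H(x_{t-L+1}-\hat x_{t-L+1})=(Tv)_t$, where
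\begin{align*}
\Theta&=\Sigma_\nu^{-1/2}\big[D+\zeta C(I-\zeta F)^{-1}(B-GD)\big],\qquad \Theta\Theta^*=I,\\
T&=\zeta^LH(I-\zeta F)^{-1}(B-GD).
\end{align*}
A \emph{linear time-invariant} (LTI) smoother has the form $g_t=H\hat x_{t-L+1}+(K\nu)_t$, with $K$ real, rational and stable. Its error map is $T-K\Theta$. We set
\[
J^{\lin}(\mathcal A)=\inf_{g\ \mathrm{LTI}}\,\limsup_{N\to\infty}\,\sup_{\tilde f\in\mathcal A}J_N(\tilde f,g).
\]

Let $\mathcal E$ be the set of all $T-K\Theta$ with $K\in H^\infty$ having real coefficients. The standard fixed-lag smoother has error map $E_0=T-P_+(T\Theta^*)\Theta$. Since $P_+(E_0\Theta^*)=0$,
\begin{equation}\label{orth}
P_+\big(E_0(E-E_0)^*\big)=0,\qquad \|E\|_2^2=\|E_0\|_2^2+\|E-E_0\|_2^2\qquad(E\in\mathcal E).
\end{equation}
Define
\[
J_0=\|E_0\|_2^2,\qquad S=E_0^*E_0,\qquad \sigma=\|S\|_2,\qquad\gamma=\inf_{E\in\mathcal E}\|E\|_\infty .
\]
Thus $J_0>0$ is the nominal error, $S$ has the same nonzero eigenvalues as the nominal error spectrum $E_0E_0^*$, and $\gamma$ is the optimal level in $H^\infty$ fixed-lag smoothing \cite{BCD}. These quantities depend on $L$ but not on $c$. The \emph{excess errors} are $X(\mathcal A)=J(\mathcal A)-J_0$ and $X^\lin(\mathcal A)=J^\lin(\mathcal A)-J_0$. Whenever $\Pc\subset\mathcal A\subset\Kc$,
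\begin{equation}\label{chain}
X(\Pc)\le X(\mathcal A)\le X^\lin(\mathcal A)\le X^\lin(\Kc).
\end{equation}

\begin{prob}
Determine the size of $X(\Pc)$, and find a smoother whose worst-case excess error has that size.
\end{prob}

\section{Robust smoothing}\label{s3}

We first bound the worst-case error of an LTI smoother. The bound is the entropy form of a familiar inequality for Gaussian quadratic forms \cite{LM}.

\begin{lem}\label{quad}
Suppose that the law of $v$ has KL divergence at most $d$ from $\mathcal N(0,I)$. For every matrix $\Sigma\ge0$ and vector $b$,
\[
\Es[v^\top\Sigma v+2b^\top v]\le\tr\Sigma+2\sqrt d\,\big(\|\Sigma\|_F^2+2\|b\|^2\big)^{1/2}+2d\|\Sigma\|.
\]
\end{lem}
\begin{pf}
Let $\phi^2=\|\Sigma\|_F^2+2\|b\|^2>0$, $s>0$ and $2s\|\Sigma\|<1$. Under $\mathcal N(0,I)$, the logarithmic moment generating function of $v^\top\Sigma v+2b^\top v-\tr\Sigma$ at $s$ equals
\[
-\tfrac12\ln\det(I-2s\Sigma)-s\tr\Sigma+2s^2b^\top(I-2s\Sigma)^{-1}b\le\frac{s^2\phi^2}{1-2s\|\Sigma\|}.
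\]
By the Donsker-Varadhan inequality, the actual mean of this variable is at most $d/s+s\phi^2/(1-2s\|\Sigma\|)$. Take $1/s=2\|\Sigma\|+\phi/\sqrt d$.\qed
\end{pf}

For an LTI smoother with error map $E$ we have $\sum_{t<N}\|(Ev)_t\|^2\le v^\top[E^*E]_Nv$. The term due to $x_0$ has bounded total expected energy. Hence, by Lemma \ref{quad} with $d=Nc$, the long-run worst-case error over $\Kc$ is at most
\begin{equation}\label{U}
U(E)=\|E\|_2^2+2\sqrt c\,\|EE^*\|_2+2c\|E\|_\infty^2 .
\end{equation}
In fact $J^\lin(\Kc)\le U(E)$ for every $E=T-K\Theta\in\mathcal E$, rational or not. To see this, let $r<1$. The function $E(r\zeta)$ is an average of rotations of $E$, and each term of $U$ is the square of a rotation-invariant norm, so $U(E(r\,\cdot))\le U(E)$. Also, $T(\zeta)-K(r\zeta)\Theta(\zeta)-E(r\zeta)\to0$ uniformly as $r\to1$, and $K(r\zeta)$ is a uniform limit of polynomials.

The next lemma turns a frequency weight into a causal contraction. The device is classical in the interpolation theory of Hardy spaces; see \cite{Jo,Pi}. We write $\re Z=(Z+Z^*)/2$.

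\begin{lem}\label{cut}
Let $M\ge0$ be a bounded matrix function with real Fourier coefficients. Put $M^\sharp=M_0+2\sum_{k\ge1}M_k\zeta^k$, $\Xi=(I+M^\sharp)^{-1}$ and $\psi=I-\Xi$. Then $\psi\in H^\infty$ has real coefficients, $\psi_0=M_0(I+M_0)^{-1}$, and
\begin{align}
&\psi\psi^*+\Xi M\Xi^*=\re\psi,\qquad \Xi\Xi^*+\psi\psi^*+2\,\Xi M\Xi^*=I,\label{id}\\
&\|\psi-\tfrac12I\|_\infty\le\tfrac12,\qquad \re\psi\ge M(I+M)^{-1},\qquad\|\psi\|_2^2\le2\|M\|_2^2.\label{id2}
\end{align}
In particular $\int\tr(\psi\psi^*+\Xi M\Xi^*)=\tr\psi_0\le\int\tr M$.
\end{lem}
\begin{pf}
The function $M^\sharp$ belongs to $H^2$ and has real part $M$ on the circle, hence nonnegative real part in the disc. So $\Xi$ is an analytic contraction. We have $\Xi+\Xi^*=\Xi(\Xi^{-1}+\Xi^{-*})\Xi^*=2\,\Xi(I+M)\Xi^*$, and expanding $\psi\psi^*$ gives (\ref{id}). The inequality $\psi\psi^*\le\re\psi$ is the first claim of (\ref{id2}).

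Write $I+M^\sharp=W^{1/2}(I+iY)W^{1/2}$ with $W=I+M$ and $Y$ Hermitian. Then $\re\Xi=W^{-1/2}(I+Y^2)^{-1}W^{-1/2}\le W^{-1}$, which is the second claim. The third follows from $\psi=\Xi M^\sharp$ and $\|M^\sharp\|_2^2\le2\|M\|_2^2$.\qed
\end{pf}

The upper and lower bounds will be linked by the quantity
\[
\Omega=\max\Big\{\int\tr S\Delta:\ 0\le\Delta\le I,\ \|\Delta\|_2^2\le c\Big\}\le\sqrt c\,\sigma .
\]
It is computed by water-filling. Let $S\wedge\tau$ be $S$ with its eigenvalues truncated at $\tau$, and let $(S-\tau)_+=S-S\wedge\tau$. If $\int\operatorname{rank}S>c$, continuity gives $\tau>0$ with $\|S\wedge\tau\|_2=\tau\sqrt c$, and we take $\Delta=(S\wedge\tau)/\tau$. Otherwise we take $\tau=0$ and let $\Delta$ be the projection onto the range of $S$. In both cases $\Delta$ has real coefficients and $\int\tr S\Delta=s+c\tau$, where $s=\int\tr(S-\tau)_+$. By the Cauchy-Schwarz inequality no admissible function does better. Thus
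\begin{equation}\label{water}
\Omega=s+c\tau,\qquad\|S\wedge\tau\|_2=\tau\sqrt c .
\end{equation}

\begin{thm}\label{upper}
For every $c>0$,
\[
X^\lin(\Kc)\le9\Omega+5c\gamma^2,\qquad \sqrt c\,\sigma\le4\Omega+4\sqrt{\Omega\max\{\Omega,c\gamma^2\}}.
\]
\end{thm}
\begin{pf}
Fix $\gamma'>\gamma$ and $E_\infty\in\mathcal E$ with $\|E_\infty\|_\infty\le\gamma'$. Put $\rho=\max\{\tau,\gamma'^2\}$ and $S'=E_0E_0^*$. Apply Lemma \ref{cut} to $M=(S'-\tau)_+/(2\rho)$, for which $\int\tr M=s/(2\rho)$. Define
\begin{equation}\label{blend}
E=\Xi E_0+\psi E_\infty .
\end{equation}
Since $\Xi+\psi=I$, we have $E\in\mathcal E$.

Let $Z=\psi\psi^*+2\,\Xi M\Xi^*=I-\Xi\Xi^*$. Then $0\le Z\le I$ and $\int\tr Z\le s/\rho$. As $S'=S'\wedge\tau+2\rho M$,
\[
EE^*\le2\,\Xi S'\Xi^*+2\rho\,\psi\psi^*=2\,\Xi(S'\wedge\tau)\Xi^*+2\rho Z .
\]
Therefore
\begin{equation}\label{EE}
\|E\|_\infty^2\le2\rho,\qquad\|EE^*\|_2\le2\tau\sqrt c+2\sqrt{\rho s}.
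\end{equation}
Next, $E-E_0=\psi(E_\infty-E_0)$, $\|\psi\|_\infty\le1$ and $\|\psi\|_2^2\le s/(2\rho)$. Hence
\[
\|E-E_0\|_2^2\le2\rho\|\psi\|_2^2+2\int\tr\psi S'\psi^*\le2(\rho+\tau)\|\psi\|_2^2+2s\le4s .
\]
By (\ref{orth}), (\ref{U}) and $4\sqrt{c\rho s}\le4s+c\rho$,
\[
U(E)-J_0\le4s+4c\tau+4\sqrt{c\rho s}+4c\rho\le8s+9c\tau+5c\gamma'^2 .
\]
Letting $\gamma'\to\gamma$ proves the first claim.

By (\ref{orth}), the Hermitian function $S'$ has the same coefficients of index $k\ge0$ as $E_0E^*$. Thus
\[
\sigma^2\le2\|E_0E^*\|_2^2=2\int\tr(SE^*E)\le2\sigma\|EE^*\|_2 .
\]
With (\ref{EE}) this gives $\sqrt c\,\sigma\le4c\tau+4\sqrt{c\rho s}$. The second claim follows from (\ref{water}).\qed
\end{pf}

The smoother (\ref{blend}) passes the innovation corrections of the standard smoother and of an $H^\infty$ smoother through two complementary causal filters. By the remark after (\ref{U}), it can be approximated by the Kalman predictor followed by a finite impulse response correction.

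\section{Nearly Least-Favorable Models}\label{s4}

We now construct two models in $\Pc$, one for each term in Theorem \ref{upper}. Their errors are bounded from below by the van Trees inequality \cite{GL}, which applies to nonlinear smoothers. Call a density $q$ \emph{regular} if it is locally Lipschitz, $q+\|\nabla q\|$ is bounded a.e.\ by a Gaussian function, and the matrix $\mathcal I=\Es[\nabla\ln q\,\nabla\ln q^\top]$ is finite.

\begin{lem}\label{vt}
(i) Let $\xi$ have a regular density and let $Oa=0$ for a matrix $O$ and a vector $a$. For every vector $\ell$ and Borel function $g$,
\[
\Es\big(\ell^\top\xi-g(O\xi)\big)^2\ge2\ell^\top a-a^\top\mathcal Ia .
\]
(ii) For each $N$, let $v=(v_0,\dots,v_{N-1})$ be independent of $x_0$ and have a regular density, with $\|\mathcal I\|$ bounded in $N$. Then, even if the smoother is given $x_0$,
\[
\inf_gJ_N\ge J_0+\tfrac1N\tr\big([S]_N(I-\mathcal I)\big)-o(1).
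\]
\end{lem}
\begin{pf}
(i) We may assume that the error $\varepsilon=\ell^\top\xi-g(O\xi)$ is square integrable. Let $\beta=-a^\top\nabla\ln q$. On each line parallel to $a$ the function $g(O\xi)$ is constant, so integration by parts along these lines gives $\Es[\varepsilon\beta]=\ell^\top a$. Now use $\varepsilon^2\ge2\varepsilon\beta-\beta^2$.

(ii) Condition on $x_0$. Let $\mathsf A$ map $v$ to the errors of the nominally optimal smoother that knows $x_0$. A row $a^\top$ of $\mathsf A$ at time $t$ is the orthogonal projection of the corresponding target vector $\ell$ onto the kernel of $v\mapsto Y_t$. Thus $\ell^\top a=\|a\|^2$, and summing (i) over the rows gives
\[
N\inf_gJ_N\ge\|\mathsf A\|_F^2+\tr\big(\mathsf A^\top\mathsf A(I-\mathcal I)\big).
\]
Convergence of the Kalman recursion \cite{AM} gives $\|\mathsf A\|_F^2=NJ_0+o(N)$. The matrix $\mathsf E=[E_0]_N$ is the error matrix of another linear smoother, and $\|\mathsf E\|_F^2=NJ_0+o(N)$. By orthogonality, $\|\mathsf E-\mathsf A\|_F^2=o(N)$. Finally, $[S]_N-\mathsf E^\top\mathsf E$ is positive semidefinite with trace $o(N)$. So $[S]_N-\mathsf A^\top\mathsf A$ has nuclear norm $o(N)$.\qed
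\end{pf}

In the first model, nature feeds back the past noise through a saturation.

\begin{proposition}\label{fb}
$X(\Pc)\ge\Omega/14$.
\end{proposition}
\begin{pf}
Apply Lemma \ref{cut} to the maximizer $\Delta$ defining $\Omega$. Since $\Delta\le I$, we get
\[
2\re\psi\ge\Delta,\qquad\|\psi\|_2^2\le2c,\qquad0\le\psi_0\le\tfrac12I,\qquad\|\psi_0\|_F^2\le c .
\]
Split $\Psi=[\psi]_N$ into its block diagonal part $\Psi_0$ and its strictly lower triangular part $\Psi_1$. Then $\|\Psi_0\|\le\frac12$ and $\|\Psi_1\|\le\|\Psi-\frac12I\|+\|\Psi_0-\frac12I\|\le1$. Let $\chi$ project each time block onto the ball of radius $\sqrt{160c}$, and put $\eta=1/10$. Define $v$ recursively, from normalized white Gaussian noise $\epsilon$, by
\begin{equation}\label{fbm}
v-\eta\big(\Psi_0v+\chi(\Psi_1v)\big)=\epsilon .
\end{equation}

\emph{Admissibility.} Given the past, $v_t$ is Gaussian with covariance $(I-\eta\psi_0)^{-2}$ and a mean of norm at most $\eta\sqrt{160c}/0.95$. For $y\ge1$ we have $y^2-1-2\ln y\le2(y-1)^2$. Applying this to the eigenvalues of $(I-\eta\psi_0)^{-1}$ gives
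\[
d_t\le(\eta/0.95)^2\big(80c+\|\psi_0\|_F^2\big)<c .
\]

\emph{Saturation is rare.} The map $v\mapsto\Psi_0v+\chi(\Psi_1v)$ is odd and $\frac32$-Lipschitz. Hence $v$ is an odd function of $\epsilon$ with Lipschitz constant at most $1/0.85$. The Gaussian Poincar\'e inequality gives $\Es vv^\top\le0.85^{-2}I$, so $\Es\|(\Psi_1v)_t\|^2\le2c/0.85^2$. By Markov's inequality, block $t$ is saturated with probability at most $p=0.0174$.

\emph{Fisher information.} The Jacobian determinant of (\ref{fbm}) is constant, so the density $q$ of $v$ is proportional to $\exp(-\|\epsilon\|^2/2)$. Let $\Lambda$ be the derivative of $\chi$ at $\Psi_1v$, which exists almost everywhere. It is block diagonal, $0\le\Lambda\le I$, and its block $t$ depends only on $\epsilon_0,\dots,\epsilon_{t-1}$. Put $\bar\Lambda=\Es\Lambda$, so that $\|I-\bar\Lambda\|\le p$. We have
\[
-\nabla\ln q=\epsilon-\eta\omega,\qquad\omega=\Psi_0\epsilon+\Psi_1^\top\Lambda\epsilon .
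\]
Since $\Es[\Lambda\epsilon\epsilon^\top]=\bar\Lambda$ and $\Es[\Lambda\epsilon\epsilon^\top\Lambda]=\Es\Lambda^2\le I$,
\[
I-\mathcal I=\eta(\Psi+\Psi^\top)-\eta(Z_1+Z_1^\top)-\eta^2Z_2,
\]
where $Z_1=(I-\bar\Lambda)\Psi_1$ and $Z_2=\Es\omega\omega^\top$. Here $\|Z_1\|\le p$, $\|Z_1\|_F\le p\sqrt{2cN}$ and $\|Z_2\|\le9/4$. The cross terms in $Z_2$ are strictly triangular, so $\tr Z_2\le\|\Psi\|_F^2\le2cN$. Hence $\|Z_2\|_F^2\le\frac92cN$. In particular, $q$ is regular and $\|\mathcal I\|$ is bounded in $N$.

Splitting $S=(S-\tau)_++S\wedge\tau$ and using (\ref{water}), we find for every matrix $Z$ that
\[
|\tr([S]_NZ)|\le Ns\|Z\|+\tau\sqrt{cN}\|Z\|_F\le N\Omega\max\Big\{\|Z\|,\frac{\|Z\|_F}{\sqrt{cN}}\Big\}.
\]
Also, $\tr([S]_N(\Psi+\Psi^\top))\ge\tr([S]_N[\Delta]_N)=N\Omega+o(N)$. Lemma \ref{vt}(ii) now yields
\[
X(\Pc)\ge\big(\eta-2\sqrt2\,p\eta-\tfrac94\eta^2\big)\Omega\ge0.0725\,\Omega\ge\Omega/14 .
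\]
\qed
\end{pf}

In the second model, nature adds a bounded random bias to the nominal noise.

\begin{lem}\label{sup}
Let $v=\epsilon+\mu$, where $x_0$, $\epsilon$ and $\mu$ are independent, $\epsilon$ is normalized white Gaussian noise, and $\|\mu_t\|^2\le2c$ for all $t$. This model belongs to $\Pc$. Its least error $\inf_gJ_N$ is at least $J_0-o(1)$ plus the least error for the system driven from rest by $\mu$ alone.
\end{lem}
\begin{pf}
Given the past, the law of $v_t$ is a mixture of laws $\mathcal N(\mu_t,I)$. So $d_t\le c$ by convexity. Give the smoother $x_0$ and, separately, the outputs due to $\epsilon$ and to $\mu$. This can only reduce the error, and by independence the two conditional variances add.\qed
\end{pf}

Call a complex input $u\in\ell^2(\mathbb Z)$ \emph{silent} if $P_-\Theta u=0$, that is, if it produces no innovation before time zero. The next lemma is a form of the standard duality for $H^\infty$ estimation.

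\begin{lem}\label{dual}
For $0\le\gamma'<\gamma$ there is a finitely supported silent input $u$ with $\|u\|_2=1$ and $\|P_-Tu\|_2>\gamma'$.
\end{lem}
\begin{pf}
Let $\beta$ be the norm of $u\mapsto P_-Tu$ on the silent inputs. These form the subspace $\Theta^*H^2\oplus\ker\Theta$. Put $R=T\Theta^*$ and $S^\circ=T(I-\Theta^*\Theta)T^*$. Taking adjoints, for all $h=P_-h$,
\[
\|P_+R^*h\|_2^2+\langle S^\circ h,h\rangle\le\beta^2\|h\|_2^2 .
\]
In particular $S^\circ\le\beta^2I$. For $\beta'>\beta$, factor $\beta'^2I-S^\circ=WW^*$ with $W^{\pm1}\in H^\infty$. Then $\|P_+R^*h\|_2\le\|W^*h\|_2$, and $W^*$ maps the range of $P_-$ onto itself. So the Hankel operator with symbol $W^{-1}R$ is a contraction.

The matrix Nehari theorem \cite{Pe} states that the norm of a Hankel operator equals the $L^\infty$ distance of its symbol from $H^\infty$, and that the distance is attained. It gives $K'\in H^\infty$ with $\|W^{-1}R-K'\|_\infty\le1$. For $K=WK'$ and $E=T-K\Theta$,
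\[
EE^*=(R-K)(R-K)^*+S^\circ\le\beta'^2I .
\]
Taking real parts of the coefficients of $K$ preserves this bound. Hence $\gamma\le\beta$.

It remains to approximate a silent $u$ by finitely supported silent inputs. Let $\tilde x\in\ell^2$ solve $\tilde x_{t+1}=F\tilde x_t+(B-GD)u_t$. Set $u_t=0$ for $|t|>n_0$, and replace $u_{-n_0}$ by $B^\top(BB^\top)^{-1}\tilde x_{-n_0+1}$, which is annihilated by $D$. The new state vanishes up to time $-n_0$ and equals the old one at times $-n_0+1,\dots,0$. So the new input is silent, and it tends to $u$ as $n_0\to\infty$.\qed
\end{pf}

A superposition of shifts of $u$ with Gaussian weights is hard to estimate, but it is unbounded. Scaling it down until it is bounded over the horizon, as in \cite{JN}, would lose a factor $\ln N$. We confine the weights by soft barriers instead.

\begin{lem}\label{wall}
Let $Q_j\ge0$ be finitely many real matrices with $\tr Q_j\le2$ and $\sum_jQ_j\le4I$. The density
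\[
q(\xi)\propto e^{-\|\xi\|^2/2}\prod_j(1-s_j)_+^2,\qquad s_j=\xi^\top Q_j\xi/10,
\]
is regular, and $\mathcal I\le4I$.
\end{lem}
\begin{pf}
The gradient of $q$ is locally Lipschitz and vanishes outside the convex set $\{q>0\}$. Hence $\int_{q>0}\nabla^2q=0$, and $\mathcal I=\Es[-\nabla^2\ln q]$. From $Q_j\xi\xi^\top Q_j\le10s_jQ_j$ we obtain
\[
-\nabla^2\ln q\le I+\frac25\sum_j\frac{1+s_j}{(1-s_j)^2}\,Q_j .
\]
Let $\Es_j$ refer to the density with the $j$th factor omitted. That density is a standard Gaussian density times an even log-concave function. It has zero mean and, by the Brascamp-Lieb inequality \cite{BL}, covariance at most $I$. Thus $\Es_js_j\le1/5$, and Jensen's inequality gives
\[
\Es\frac{1+s_j}{(1-s_j)^2}\le\frac{\Es_j(1+s_j)}{\Es_j(1-s_j)_+^2}\le\frac{6/5}{(4/5)^2}=\frac{15}8 .
\]
Therefore $\mathcal I\le I+\frac34\sum_jQ_j\le4I$.\qed
\end{pf}

To keep the number of barriers small, we need a silent input with a single time scale. We use the reproducing kernel thesis for Hankel operators, due to Bonsall \cite{Bo}, in the form given by Treil \cite[Theorem 1.1]{Tr}. Let $k_\lambda=(1-|\lambda|^2)^{1/2}/(1-\bar\lambda\zeta)$. If $\Gamma h=P_-(\varphi h)$ acts on \emph{scalar} functions $h\in H^2$, and the symbol $\varphi\in L^2$ takes values in a Hilbert space, then
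\begin{equation}\label{rkt}
\|\Gamma\|\le2\sqrt e\,\sup_{|\lambda|<1}\|\Gamma k_\lambda\|_2 .
\end{equation}
For vector-valued $h$ the constant would depend on the dimension. We avoid this by extracting a scalar factor from $u$.

\begin{proposition}\label{bias}
$X(\Pc)\ge c\gamma^2/1750$.
\end{proposition}
\begin{pf}
\emph{A single time scale.} Assume $\gamma>0$. Take $u$ from Lemma \ref{dual}, supported in $[-n_0,n_0]$. For $\delta>0$, the Fej\'er-Riesz theorem gives a scalar polynomial $o$, without zeros in the closed disc, such that $|o(\zeta)|^2=\|u(\zeta)\|^2+\delta$ on the circle. Put $a=u/o$. Then $\|a\|_\infty\le1$. For every scalar $h\in H^2$, the input $ah$ is silent and vanishes before time $-n_0$.

The operator $\Gamma h=P_-(Tah)$ satisfies $\Gamma o=P_-Tu$, so $\|\Gamma\|\ge\gamma'/\sqrt{1+\delta}$. Let $\kappa_\lambda=(1-|\lambda|^2)^{3/2}/(1-\bar\lambda\zeta)^2$. Direct integration shows that
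\[
k_\lambda=\int_0^1\frac{(1-|\lambda|^2)^{1/2}}{(1-\vartheta^2|\lambda|^2)^{3/2}}\,\kappa_{\vartheta\lambda}\,d\vartheta ,
\]
and that the weight has integral one. So (\ref{rkt}) remains true with $\kappa_\lambda$ in place of $k_\lambda$. Since $1280e<3500$, we can choose $\gamma'$, $\delta$ and $\lambda$ so that
\[
w=\Gamma\kappa_\lambda\qquad\text{satisfies}\qquad\|w\|_2^2\ge\tfrac{320}{3500}\gamma^2 .
\]
Note that $w$ is supported in $[-n_0,-1]$.

\emph{A bounded superposition.} Let $\xi=(\xi_s)_{n_0\le s<N}$ be a complex sequence, regarded also as a real vector. Put $r=|\lambda|$ and
\[
\alpha=ak_\lambda\xi,\qquad z=a\kappa_\lambda\xi,\qquad\pi_t(\xi)=(1-r)\sum_{k\ge0}r^k\|\alpha_{t-k}\|^2 .
\]
Both $\alpha$ and $z$ vanish before time zero. As $z_t=(1-r^2)\sum_{k\ge0}\bar\lambda^k\alpha_{t-k}$, the Cauchy-Schwarz inequality gives $\|z_t\|^2\le(1+r)^2\pi_t\le4\pi_t$.

Let $l\ge1$ be the least integer with $r^l\le1/2$. For $0\le j\le N$, let $Q_j$ be the matrix of the real quadratic form $\pi_{jl}$. Since $\|ak_\lambda\|_2\le1$, we have $\tr Q_j\le2$. Since $\|ak_\lambda\|_\infty^2\le(1+r)/(1-r)$,
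\[
\sum_j\pi_{jl}\le\frac{1-r}{1-r^l}\|\alpha\|_2^2\le4\|\xi\|^2 .
\]
Draw $\xi$ from the density of Lemma \ref{wall}, so that every $\pi_{jl}$ is at most $10$. For $0\le t<N$, let $jl$ be the first multiple of $l$ with $jl\ge t$. Then $\pi_{jl}\ge r^{l-1}\pi_t\ge\pi_t/2$. Hence $\|z_t\|^2\le80$, and the bias
\[
\mu_t=\sqrt{2c/80}\;\re z_t
\]
satisfies $\|\mu_t\|^2\le2c$. Here $\re$ denotes the entrywise real part.

\emph{The error.} Drive the system from rest by $\mu$. Since $a\kappa_\lambda$ is silent, $Y_t$ depends only on the $\xi_s$ with $s\le t$. The part of the target at time $t$ that depends on the other weights is $\sqrt{2c/80}\,\re\sum_{s>t}w_{t-s}\xi_s$.

Apply Lemma \ref{vt}(i) to each component of the target. As test vector take one quarter of the vector of coefficients of the $\xi_s$ with $s>t$. Since $\mathcal I\le4I$, the error at each time $n_0\le t<N-n_0$ is at least
\[
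\frac{2c}{80}\cdot\frac{\|w\|_2^2}4\ge\frac{c\gamma^2}{1750}.
\]
The number $n_0$ does not depend on $N$, so Lemma \ref{sup} completes the proof.\qed
\end{pf}

We can now prove the main result.

\begin{thm}\label{main}
Consider a time-invariant model (\ref{ss}) with $BD^\top=0$, $\operatorname{rank}B=n$, $\operatorname{rank}D=m$ and $(A,C)$ detectable. For every lag $L\ge1$ and every $c>0$,
\[
\max\Big\{\frac{\sqrt c\,\sigma}{700},\ \frac{c\gamma^2}{1750}\Big\}\le X(\Pc)\le X^\lin(\Kc)\le9\sqrt c\,\sigma+5c\gamma^2 .
\]
Moreover, $X^\lin(\Kc)\le9000\,X(\Pc)$.
\end{thm}
\begin{pf}
Write $X=X(\Pc)$. Propositions \ref{fb} and \ref{bias} give $\Omega\le14X$ and $c\gamma^2\le1750X$. By Theorem \ref{upper},
\[
\sqrt c\,\sigma\le\big(56+4\sqrt{14\cdot1750}\big)X\le700X,\qquad X^\lin(\Kc)\le(126+8750)X .
\]
The upper bound in the display follows from Theorem \ref{upper} and $\Omega\le\sqrt c\,\sigma$.\qed
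\end{pf}

By (\ref{chain}), the same bounds hold for $\mathcal B_c$. They can also be stated in terms of the tolerance.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, $J^\lin(\mathcal K_{c/\kappa})\le J(\Pc)\le J^\lin(\Kc)$ with $\kappa=4\cdot10^7$.
\end{corollary}
\begin{pf}
Theorem \ref{main} gives $X^\lin(\mathcal K_{c/\kappa})\le(6300/\sqrt\kappa+8750/\kappa)X(\Pc)$, and the factor is less than one.\qed
\end{pf}

\begin{rmk}
Each lower bound comes from a single actual model. It therefore holds even if the smoother is told which model nature has chosen. Theorem \ref{main} makes no claim about the particular step-by-step smoother of \cite{YZ}.
\end{rmk}

\section{Small tolerances and long lags}\label{s5}

Applications typically use a small tolerance and a long lag. In these regimes the constants can be made much more precise. The assumptions of Theorem \ref{main} remain in force. Define
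\[
\phi(b)=\big(\|S_0\|_F^2+2\|b\|^2\big)^{1/2},\qquad\bar\sigma=\Es\,\phi(b),\quad b\sim\mathcal N\Big(0,\sum_{k\ge1}S_kS_k^\top\Big).
\]
Observe that $\Es\,\phi(b)^2=\sigma^2$. The form of the next expansion is familiar from sensitivity analysis with a fixed objective \cite{La}. The additional point here is that it survives minimization over all nonlinear smoothers.

\begin{thm}\label{small}
Fix the model and the lag. As $c\to0$,
\[
X(\Pc)=2\bar\sigma\sqrt c+O(c),\qquad X(\Kc)=2\sigma\sqrt c+O(c),
\]
and the standard smoother attains both expansions. Furthermore, $\sqrt{2/\pi}\le\bar\sigma/\sigma\le1$, and the constant $\sqrt{2/\pi}$ is the best possible.
\end{thm}
\begin{pf}
Let $\mathsf M$ be the strictly lower block triangular part of $[S]_N$ and put $b=\mathsf Mv$. Since $S$ is rational and bounded, $\|\mathsf M\|\le\sum_{k\ge1}\|S_k\|<\infty$. We have
\begin{equation}\label{dec}
v^\top[S]_Nv=\sum_t\big(v_t^\top S_0v_t+2b_t^\top v_t\big).
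\end{equation}
For a model in $\Pc$, Talagrand's inequality \cite{Ta} couples $v$ with a nominal noise $v'$ so that $\Es\|v-v'\|^2\le2Nc$. As $\phi$ is $\sqrt2$-Lipschitz,
\begin{equation}\label{tal}
\Big|\frac1N\sum_t\Es\,\phi(b_t)-\bar\sigma\Big|\le2\|\mathsf M\|\sqrt c+o(1),
\end{equation}
uniformly over $\Pc$. By Lemma \ref{quad}, the conditional mean of the $t$th term of (\ref{dec}) is at most $J_0+2\sqrt c\,\phi(b_t)+2c\|S_0\|$. This proves the upper bound for $\Pc$, with the standard smoother.

For the lower bound let $c\le1$, and let the law of $v_t$ given the past be
\[
\mathcal N\Big(\frac{2\sqrt c\,b_t}{\phi(b_t)},\ I+\frac{2\sqrt c\,S_0}{\phi(b_t)}\Big).
\]
From $x-\ln(1+x)\le x^2/2$ for $x\ge0$ we get $d_t\le c$. The $t$th term of (\ref{dec}) has conditional mean at least $J_0+2\sqrt c\,\phi(b_t)$.

Let $\ell(v_t,b_t)$ be the logarithm of this conditional density, with partial gradients $\ell_v$ and $\ell_b$. The density $q$ of $v$ satisfies
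\[
\nabla\ln q=(\ell_v)_t+\mathsf M^\top(\ell_b)_t .
\]
Since $\phi\ge\|S_0\|_F>0$, the functions $b/\phi(b)$ and $1/\phi(b)$ are bounded and have bounded derivatives. Hence
\[
\|v_t+\ell_v\|+\|\ell_b\|=O(\sqrt c)\,(1+\|v_t\|^2).
\]
Both $(\ell_v)_t$ and $(\ell_b)_t$ are martingale differences with bounded second moments. So $q$ is regular and $\|\mathcal I\|$ is bounded in $N$. The vector $\varrho=v+\nabla\ln q$ satisfies $\Es\|\varrho\|^2=O(cN)$.

Integration by parts gives $I-\mathcal I=\Es vv^\top-I-\Es\varrho\varrho^\top$. Therefore
\[
\tr\big([S]_N(I-\mathcal I)\big)\ge2\sqrt c\sum_t\Es\,\phi(b_t)-O(cN).
\]
Lemma \ref{vt}(ii) and (\ref{tal}) give the lower bound for $\Pc$.

For $\Kc$, the upper bound is $U(E_0)$. For the lower bound take $v\sim\mathcal N(0,I+Z)$ with $Z=2\sqrt c\,[S]_N/\sigma$. Its divergence is at most $\|Z\|_F^2/4\le Nc$, and $I-\mathcal I\ge Z-Z^2$. Apply Lemma \ref{vt}(ii) again.

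Finally, diagonalizing the covariance of $b$ gives $\phi^2=\sigma^2\sum_iw_i\xi_i^2$. Here the $w_i\ge0$ sum to one, $\xi_0=1$, and the other $\xi_i$ are standard Gaussian. By concavity $\phi\ge\sigma\sum_iw_i|\xi_i|$, so $\bar\sigma\ge\sqrt{2/\pi}\,\sigma$. Jensen's inequality gives $\bar\sigma\le\sigma$. For sharpness take $A=a\in(0,1)$, $B=[1\;0]$, $C=0$, $D=[0\;1]$ and $H=1$. Then $S_k=a^{|k|}(1-a^2)^{-1}\operatorname{diag}(1,0)$, so $b$ is one-dimensional and $\|S_0\|_F/\sigma\to0$ as $a\to1$.\qed
\end{pf}

We turn to long lags. The number $\gamma_\infty=\|T(I-\Theta^*\Theta)\|_\infty$ does not depend on $L$ and is the noncausal $H^\infty$ level. It is positive because $H\ne0$ and every state trajectory can be produced with zero output. We have
\[
E_0=T(I-\Theta^*\Theta)+P_-(T\Theta^*)\Theta ,
\]
and the last term tends to zero uniformly as $L\to\infty$. Thus $\gamma_\infty^2\le\gamma^2\le\|S\|_\infty\to\gamma_\infty^2$. The next proof borrows the common-mode injection used in three-phase inverters \cite{HG}.

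\begin{thm}\label{three}
For every $c>0$ and $L\ge1$, $X(\Pc)\ge\frac43c\gamma_\infty^2$. For no $c$ and $L$ can $4/3$ be replaced by a larger constant valid for all models.
\end{thm}
\begin{pf}
Choose $\zeta_0=e^{-i\omega}$ and a unit vector $u\in\ker\Theta(\zeta_0)$ with $\|T(\zeta_0)u\|=\gamma_\infty$. The vector $\bar x=\zeta_0(I-\zeta_0F)^{-1}(B-GD)u$ satisfies
\[
e^{i\omega}\bar x=A\bar x+Bu,\qquad C\bar x+Du=0,\qquad\|H\bar x\|=\gamma_\infty .
\]
Let $\varphi$ be uniform on $\{0,2\pi/3,4\pi/3\}$ and put $\alpha_t=\min\{t/n_0,1\}$. Since $[B^\top\;D^\top]$ is invertible, the trajectory $\alpha_t\re(e^{i(\omega t+\varphi)}\bar x)$ is produced from rest, with zero output, by an input
\[
u_t^\varphi=\alpha_t\re(e^{i(\omega t+\varphi)}u)+O(1/n_0).
\]

Any three points lie in a ball whose squared radius $R^2$ is at most one sixth of the sum of their squared distances. Indeed, for an acute triangle with circumradius $R$ and angles $\vartheta_j$, that sum equals $8R^2(1+\prod_j\cos\vartheta_j)$. In every other case the ball whose diameter is the longest side contains the points, and the sum is at least $6R^2$.

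For the three points $\re(e^{i(\omega t+\varphi)}u)$ the sum is $9/2$. They therefore lie within $\sqrt3/2$ of a deterministic point $o_t$. Take $\mu_t=\beta(u_t^\varphi-\alpha_to_t)$, where $\beta=\sqrt{8c/3}-O(1/n_0)$ is chosen so that $\|\mu_t\|^2\le2c$. The output due to $\mu$ does not depend on $\varphi$, while for $t\ge n_0+L$ the target has total variance $\beta^2\gamma_\infty^2/2$. Apply Lemma \ref{sup} and let $n_0\to\infty$. Sharpness follows from Proposition \ref{tone} below.\qed
\end{pf}

\begin{corollary}
Let $L$ be so large that $\|S\|_\infty\le\frac43\gamma_\infty^2$. Then, for every $c>0$, the long-run worst-case excess error of the standard smoother over $\Kc$ is at most $30\,X(\Pc)$. Moreover, for every $L$,
\[
\liminf_{c\to\infty}\frac{X(\Pc)}{X^\lin(\Kc)}\ge\frac23\,\frac{\gamma_\infty^2}{\gamma^2},
\]
and the right-hand side tends to $2/3$ as $L\to\infty$.
\end{corollary}
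\begin{pf}
If $\sqrt c\,\|S\|_\infty\le\sigma$, then $\Delta=\sqrt c\,S/\sigma$ is admissible and $\Omega=\sqrt c\,\sigma$. So in all cases $\sqrt c\,\sigma\le\max\{\Omega,c\|S\|_\infty\}$. We have $\Omega\le14X(\Pc)$, and Theorem \ref{three} gives $c\|S\|_\infty\le X(\Pc)$. Hence $U(E_0)-J_0\le30X(\Pc)$. For the second claim, (\ref{U}) gives $X^\lin(\Kc)\le2c\gamma^2+o(c)$.\qed
\end{pf}

\section{Robust Tone Tracking}\label{s6}

The constant in Theorem \ref{main} cannot be one, because LTI smoothers need not be minimax over $\Pc$. Both examples use the following consequence of Lemma \ref{quad}. Under any model in $\Pc$, each coordinate of $v_t$ is the sum of a predictable term of modulus at most $\sqrt{2c}$ and a martingale difference of variance at most $1+2\sqrt c+2c$.

\begin{proposition}\label{tone}
For all $c>0$, $L\ge1$ and $\varepsilon>0$, there is a model satisfying the assumptions of Section \ref{s2} with
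\[
\gamma_\infty^2\ge2,\qquad J(\Pc)\le\Big(\frac83+\varepsilon\Big)c,\qquad J^\lin(\Pc)\ge\Big(\frac{32}{\pi^2}-\varepsilon\Big)c .
\]
Thus $J^\lin(\Pc)/J(\Pc)$ can exceed any number less than $12/\pi^2$.
\end{proposition}
\begin{pf}
Fix $P\ge3$, $k\ge1$ and $\delta>0$, and put $n=Pk$. The state is a shift register:
\[
x_{t+1}(0)=v_t(0),\qquad x_{t+1}(j)=x_t(j-1)+\delta v_t(j),\quad0<j<n .
\]
Define $z_t\in\mathbb R^P$ by $z_t(j)=\frac1k\sum_{l<k}x_t(j+Pl)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^P$ onto the sinusoids of frequency $2\pi/P$. Set
\[
Hx_t=\sqrt{2/P}\,\Pi z_t,\qquad y_t=(I-\Pi)z_t+\delta v_t',
\]
where $v_t'$ consists of the last $P$ coordinates of $v_t$. So $\|Hx_t\|$ is the amplitude of the fundamental of $z_t$, and the sensor sees the other harmonics. The input $v_t(0)=e^{2\pi it/P}$ gives zero output and $\|Hx_t\|^2=2$ in steady state. Hence $\gamma_\infty^2\ge2$.

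\emph{LTI smoothers.} Give $v_t(0)$ the deterministic bias $\sqrt{2c}\operatorname{sign}\cos(2\pi t/P)$. In steady state the mean of $y_t$ has no component at frequency $2\pi/P$, so neither has the mean of an LTI estimate. The mean of $Hx_t$ lies entirely at that frequency, and its squared norm tends to $2c(4/\pi)^2$ as $P\to\infty$. This proves the bound on $J^\lin(\Pc)$, for all $k$ and $\delta$, once $P$ is large.

\emph{A nonlinear smoother.} Fix $\varepsilon'>0$ and $R=\sqrt{2c}+\varepsilon'$. Consider the planar set
\[
\mathcal Z_t=\big\{\sqrt{2/P}\,\Pi z:\ \max_j|z(j)|\le R,\ (I-\Pi)(z-y_t)=0\big\}.
\]
Estimate $Hx_t$ by the center of the smallest disc containing $\mathcal Z_t$, or by zero if $\mathcal Z_t$ is empty. For lag $L$, delay this estimate.

If two points of $\mathcal Z_t$ are at distance $a$, the corresponding vectors $z$ differ by a sampled sinusoid of amplitude $a$. Hence $a\cos(\pi/P)\le2R$. By Jung's theorem, a planar set of diameter $a$ lies in a disc of radius $a/\sqrt3$. So our disc has squared radius at most $4R^2/(3\cos^2(\pi/P))$.

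For $t\ge n$ we can write $z_t+\delta(I-\Pi)v_t'=\bar z_t+\eta_t$, where $\bar z_t$ collects the averages of the predictable terms of $v(0)$. Then $\max_j|\bar z_t(j)|\le\sqrt{2c}$. Letting $k\to\infty$ and then $\delta\to0$ makes $\Es\|\eta_t\|^2$ arbitrarily small, uniformly in $t$ and over $\Pc$. If $\|\eta_t\|\le\varepsilon'$, then $Hx_t\in\mathcal Z_t$. Otherwise the error is at most a constant, independent of $k$ and $\delta$, times $1+\|\eta_t\|$; this event contributes a vanishing amount. Taking $P$ large and $\varepsilon'$ small gives the bound on $J(\Pc)$.\qed
\end{pf}

\section{Robust parameter estimation}\label{s7}

Time invariance is essential in Theorem \ref{main}. Consider a slowly drifting parameter observed through a periodically rotating scalar sensor:
\begin{equation}\label{per}
x_{t+1}=x_t+[\,\delta I\;\;0\,]v_t,\qquad y_t=C_tx_t+[\,0\;\;1\,]v_t,\qquad H=I .
\end{equation}
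Let $u_1,\dots,u_P$ be a $1/2$-net of the unit sphere of $\mathbb R^n$, so that $\max_j|u_j^\top x|\ge\frac78\|x\|$. The row $C_t$ runs cyclically through $u_1^\top,\dots,u_P^\top$ and keeps each value for $k$ steps. Let $x_0\sim\mathcal N(0,(4c/\pi)I)$. The geometry is that of the known gaps for semidefinite relaxations over intersections of ellipsoids \cite{NRT}.

\begin{proposition}
For all $n$, $L$ and $c>0$, there are $k$ and $\delta>0$ such that (\ref{per}) has $J(\Pc)\le11c$. On the other hand, every affine smoother, time-varying or not, has long-run worst-case error at least $2nc/\pi$ over $\Pc$.
\end{proposition}
\begin{pf}
Let $\bar y_j$ be the average of those of the last $Pk$ outputs that were taken in direction $u_j$. Then
\[
\max_j|\bar y_j-u_j^\top x_t|\le\sqrt{2c}+\eta_t,
\]
where $\eta_t\ge0$ accounts for the martingale terms and the drift of the state. Letting $k\to\infty$ and then $\delta\to0$ makes $\Es\eta_t^2$ arbitrarily small, uniformly in $t\ge Pk$ and over $\Pc$. Let $\check x_t$ be the minimizer of $\max_j|\bar y_j-u_j^\top x|$ of least norm. Then $\|\check x_t-x_t\|\le\frac{16}7(\sqrt{2c}+\eta_t)$. Since $2(16/7)^2<11$, the delayed estimate proves the first claim.

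For the second claim, draw $\xi\sim\mathcal N(0,I)$ independently of $x_0$ and of the nominal noise $\epsilon$. Add the bias $\sqrt{2c}\operatorname{sign}(C_t\xi)$ to the measurement noise. As in Lemma \ref{sup}, this model belongs to $\Pc$. The bias equals $\sqrt{4c/\pi}\,C_t\xi+r_t$, where $r_t$ has zero mean and is uncorrelated with $\xi$, $x_0$ and $\epsilon$.

Removing $r$ therefore cannot increase the error of an affine smoother. Without $r$, the data are functions of $\epsilon$ and $x_0+\sqrt{4c/\pi}\,\xi$. Given these variables, every state has conditional covariance $(2c/\pi)I$.\qed
\end{pf}

\section{Conclusion}\label{s8}

For detectable time-invariant Gaussian models with independent full-rank noises, the price of a KL tolerance $c$ in fixed-lag smoothing has order $\sqrt c\,\sigma+c\gamma^2$. Enforcing the tolerance along every path, and admitting nonlinear smoothers, together reduce this price by at most an absolute factor. As the tolerance vanishes the factor is at most $\sqrt{\pi/2}$, and this value is sharp. For periodic models, nonlinear smoothers can gain a factor proportional to the state dimension. The best constant for time-invariant models and the exact form of the pathwise minimax smoother remain open.

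\end{document}
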